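# MR-Match: Manifold Regularized Matching for Nonparametric Shuffled Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In shuffled regression, the inputs and noisy outputs of an unknown map are observed, but their pairing is lost. Existing guarantees require the map to be parametric or monotone. In this paper, we show that smoothness and invertibility are enough. We determine the minimax rate, up to logarithmic factors, for every dimension $d\ge2$ and Hölder smoothness $s>1$, for a typical uniform design on the torus. Our estimator maximizes a local kernel correlation, and it runs in polynomial time. Its final assignment step uses a penalty of the same form as the manifold regularizer of MR-GAN, which compares the displacements of neighboring samples. With $n$ samples, losing the pairing does not change the rate until the noise level reaches $n^{-1/d}$. Two slower regimes follow, and at the noise level $n^{-1/(2s+d-2)}$ the risk jumps from a negative power of $n$ to a constant. Furthermore, the pairing itself can be recovered up to the same noise levels as when the map is known.

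## 1 Introduction

Two point clouds often describe the same objects with no record of which point corresponds to which. This happens in record linkage, particle tracking, and the alignment of learned representations. Shuffled regression models the second cloud as a noisy, reordered image of the first under an unknown map $f$. The task is to recover the map and the ordering.

When $f$ is only known to be smooth, three problems arise:

a) *Identifiability.* In dimension at least two, infinitely many smooth maps carry one distribution to another, so matching distributions cannot identify $f$.

b) *Statistical cost.* The likelihood is a sum over all permutations, and it is unclear how much information it retains.

c) *Computation.* The search ranges over both permutations and functions.

Our matching problem is suggested by a regularizer that Li et al. [1] used to train generative adversarial networks. It pairs real and generated samples and asks neighboring samples to have similar displacements, after an embedding. We use a penalty of this form in the final assignment step, where it reduces to least squares. Under the correct pairing, the displacements in a small neighborhood agree once a local polynomial is removed. Under an incorrect one they disagree, because the sample is irregular. The irregularity of the sample thus identifies a map that its distribution cannot.

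### 1.1 Related Work

Inference from samples whose pairing is lost was studied by DeGroot and Goel [2] and by Bai and Hsing [3]. Linear maps are treated in [4, 5]. The nonparametric results rely on monotonicity. Rigollet and Weed [6] and Durot and Mukherjee [7] obtained minimax rates for monotone functions of one variable. Slawski and Sen [8] treated gradients of convex functions in higher dimension, for which optimal transport identifies the map.

For recovery of the pairing, Kunisky and Niles-Weed [9] studied a known map. Wang, Wu, Xu and Yolou [10] found the thresholds $n^{-2/d}$ and $n^{-1/d}$ for exact and almost exact recovery of Gaussian clouds under an unknown rotation. The results of [8] and [10] are the closest to ours. To our knowledge, neither the minimax rate nor the recovery thresholds were known for general smooth deformations.

Coherence of displacements is an old principle in registration [11, 12]. Graph penalties of this kind also appear in regularized transport [13] and shape matching [14]. Our score is a centered form of kernel correlation [15], and is related to cross-correlation in particle image velocimetry [16]. Our contribution to these methods is the construction and analysis of an optimal version.

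Our lower bounds compare mixtures over permutations, which Han and Niles-Weed [17] studied by different methods. We borrow the idea of matching moments locally from [18]. Adjusting moments by moving points along the gradient of a polynomial comes from the theory of spherical designs [19].

### 1.2 Contribution

- We give a polynomial-time estimator for shuffled regression that needs no monotonicity and no initial alignment.
- We prove that the law of a dense, noisy, unordered cloud is locally sensitive only to its centroid and low Fourier coefficients.
- We deduce lower bounds that match the estimator up to logarithms, and locate the noise level at which estimation becomes impossible.
- We obtain the thresholds for exact and almost exact recovery of the pairing, with no logarithmic loss.

## 2 Preliminaries

### 2.1 Introduction of Shuffled Regression

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ be the flat torus, with distance $|x-x'|$. We write $\|\cdot\|$ for the Euclidean or operator norm and $|B|$ for the volume of a set. We observe a design $x_1,\dots,x_n$ and responses $y_1,\dots,y_n$ satisfying

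$$y_{\pi(i)}=f(x_i)+\sigma\xi_i \pmod{\mathbb Z^d}. \tag{1}$$

The $\xi_i$ are independent standard Gaussian vectors, independent of the design. Both $f\in\mathcal F$ and the permutation $\pi$ are unknown. For $1\le p\le\infty$, the fixed-design minimax risk is

$$R_p=\inf_{\hat f}\ \sup_{f\in\mathcal F,\ \pi}\ \mathbb E\big[\|\hat f-f\|_{L^p}\,\big|\,x_1,\dots,x_n\big].$$

The noise level $\sigma$ may depend on $n$, and $n$ is always large enough. We put $\ell=\log n$. Positive constants $c,C$ depend only on $d$ and the class $\mathcal F$, and may change from line to line. A quantity is *negligible* if it is $O(n^{-m})$ for every fixed $m$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is negligible. These estimates are always uniform, so we may intersect polynomially many such events.

### 2.2 Manifold Regularization

Classical manifold regularization [20] penalizes $\sum_{i,j}w_{ij}\|y_i-y_j\|^2$, where $w_{ij}$ measures the proximity of $x_i$ and $x_j$. Li et al. [1] penalize instead

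$$\sum_{i,j}w_{ij}\|\psi(y_i)-\psi(x_i)-\psi(y_j)+\psi(x_j)\|^2,$$

where $\psi$ is an embedding. This penalty ignores any displacement that neighbors share, however large. We use its form in the assignment step, but none of the theorems of [1].

## 3 Manifold Regularized Matching (MR-Match)

### 3.1 Geometry-Aware Matching

We make the pairing a variable and apply the embedding to the inputs only. For a set $I$ of neighboring inputs, an injection $\tau$ of $I$ into the responses, and a polynomial map $\psi$, define in local coordinates

$$\mathcal E_I(\tau,\psi)=\sum_{i,j\in I}\|y_{\tau(i)}-\psi(x_i)-y_{\tau(j)}+\psi(x_j)\|^2. \tag{2}$$

This equals $2|I|\min_t\sum_{i\in I}\|y_{\tau(i)}-\psi(x_i)-t\|^2$, and $t$ can be absorbed into $\psi$.

We use (2) directly to recover the pairing. To estimate $f$, we must also handle noise so large that no individual pair is identifiable. We therefore use a kernel correlation, summed over all candidate pairs, and subtract the contribution of chance coincidences.

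### 3.2 Proposed Estimator

Let $s>1$ and $L$ be the smoothness and size of the class defined in Section 4.1, and put $q=\lceil s\rceil-1$. Fix a nonzero even smooth function $\eta$ supported in the ball of radius $1/4$. Set $\kappa_0=\eta*\eta$ and $\kappa=\partial_1^{4q}\kappa_0$. Since $\widehat\kappa\ge0$,

$$\kappa(0)-\kappa(z)=\int(1-\cos2\pi\omega\cdot z)\,\widehat\kappa(\omega)\,d\omega\asymp\min\{1,\|z\|^2\}. \tag{3}$$

Thus $\kappa(0)-\kappa$ is a truncated square. With $A=6(2s+d)/d$, define

$$b=\ell^A(\sigma+n^{-s/d}),\qquad N=\min\{n,b^{-d}\},\qquad M=n/N.$$

Let $h$ be the largest power of $1/2$ not exceeding $(b^2/N)^{1/(2s+d)}$, and put

$$\varepsilon=h^s+\sqrt M\,N^{-s/d}.$$

For a dyadic cube $B$, let $\Psi_B$ consist of the polynomial maps of degree at most $q$, expanded at the center of $B$, such that:

- all coefficients lie in $n^{-s}\mathbb Z\cap[-2L,2L]$;
- the linear part has smallest singular value at least $1/(2L)$.

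Write $\nu=\sum_i\delta_{x_i}-n\,dx$. For each dyadic cube $Q$ of side $h$, define

$$T_Q(\psi)=\sum_{j=1}^n\int_Q\kappa\Big(\frac{y_j-\psi(x)}b\Big)\,\nu(dx), \tag{4}$$

where differences on the torus are represented by their shortest lifts. Choose $\hat\psi_Q\in\Psi_Q$ maximizing $T_Q$ to within an additive error of $1$. The estimator is $\hat f=\hat\psi_Q$ on $Q$.

### 3.3 Manifold Regularized Assignment

**Recovering the Pairing.** Join $x_i$ to $y_j$ when $|y_j-\hat f(x_i)|\le r_0$, where $r_0=\ell^5\varepsilon+\sigma\ell$. In each connected component, choose an input $x_{i_0}$ and minimize (2) over bijections, with $\psi(x)=D\hat f(x_{i_0})x$. If a component has unequal numbers of inputs and responses, return an arbitrary permutation.

Taking differences matters here. When $s<2$, the estimation error $n^{-s/d}$ exceeds the smallest spacing $n^{-2/d}$ of the design. Most of this error is shared by neighbors and cancels in (2).

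**Computation.** There are at most $n$ cubes, each with $n^{O(1)}$ candidates. Riemann sums with $n^{O(1)}$ nodes evaluate (4) accurately enough. On a component, the sum of the residuals does not depend on the bijection, so minimizing (2) is a linear assignment problem. The running time is polynomial for fixed $d,s,L$.

## 4 Theoretical Analysis

We state the assumptions and results here. All proofs are in the supplementary material.

### 4.1 Assumptions

**Assumption 1.** Fix $d\ge2$, $s>1$ and $L\ge2$. The class $\mathcal F$ consists of all bijections $f:\mathbb T^d\to\mathbb T^d$ such that:

(a) the partial derivatives of orders $1,\dots,q$ are bounded by $L$, and those of order $q$ are $(s-q)$-Hölder with constant $L$;

(b) $|f(x)-f(x')|\ge|x-x'|/L$ for all $x,x'$.

These maps may move points far and may rotate or shear neighborhoods. The class contains $\mathrm{id}+g$ whenever $g$ is periodic with sufficiently small Hölder norm $\|g\|_{C^s}$.

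**Assumption 2.** The design points are independent and uniform on $\mathbb T^d$. The parameters $s,L,\sigma$ are known.

### 4.2 Analytical Results

Define

$$\sigma_c=n^{-\frac1{2s+d-2}},\qquad r(\sigma)=n^{-\frac sd}+\Big(\frac{\sigma^2}n\Big)^{\frac s{2s+d}}+\sigma^{\frac{s(d+2)}{2s+d}}+\sqrt n\,\sigma^{s+\frac d2}. \tag{5}$$

**Estimation of the Map.** The first two terms of $r$ form the usual rate for regression with known pairs (cf. [21]). Our first result bounds the additional cost of shuffling by the other two.

**Theorem 1.** *There is a constant $C$ such that, if $\sigma\le\ell^{-C}\sigma_c$, then w.o.p. over the design MR-Match satisfies*

$$\sup_{f\in\mathcal F,\ \pi}\mathbb E\big[\|\hat f-f\|_\infty\,\big|\,x_1,\dots,x_n\big]\le\ell^Cr(\sigma).$$

For $\sigma\le n^{-1/d}$, the first two terms dominate, so shuffling costs at most a logarithmic factor.

**Information in an Unordered Cloud.** To prove optimality, we need to know which motions of a cloud can be detected after noise and shuffling. For $0<\sigma\le1$, put

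$$k=\lceil\ell\rceil,\qquad K=\lceil k^{d+5}/\sigma\rceil.$$

Let $V_K$ be the space of real curl-free vector fields on $\mathbb T^d$, including constants, whose frequencies satisfy $\|\omega\|_\infty\le K$. A configuration is *$t$-dense* if every point of the torus lies within distance $t$ of it.

**Theorem 2.** *Suppose $K^d\le n$. Let $\Phi:(\mathbb T^d)^n\to[0,1]$ be measurable and invariant under permutations, and put $u(a)=\mathbb E\Phi(a_1+\sigma\xi_1,\dots,a_n+\sigma\xi_n)$. For every $(1/K)$-dense configuration $a$, there is $G\in V_K$ such that*

$$\max_i\|\nabla_{a_i}u(a)-G(a_i)\|$$

*is negligible, uniformly in $\sigma$, $\Phi$ and $a$.*

Thus only $O(K^d)$ of the $nd$ directions of motion are visible.

**Optimality and Phase Transition.** Theorem 2 leads to lower bounds for every estimator, even in the weakest loss.

**Theorem 3.** *There are constants $c,C$ such that, with probability tending to one over the design:*

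*(a) if $\sigma\le\sigma_c$, then $R_1\ge\ell^{-C}r(\sigma)$;*

*(b) if $\sigma\ge\ell^C\sigma_c$, then $R_1\ge c$.*

Since $R_1\le R_p\le R_\infty$, Theorems 1 and 3 determine every $R_p$ up to logarithms, outside a polylogarithmic window around $\sigma_c$.

The new terms have a simple interpretation. Noise erases the irregularities of the cloud below scale $\sigma$, leaving about $\sigma^{-d}$ usable landmarks. Replacing $n$ by $\sigma^{-d}$ in the second term of (5) gives the third.

The surviving irregularities have relative size $(n\sigma^d)^{-1/2}$, while the Jacobian of $f$ can vary by $\sigma^{s-1}$ at that scale. It can therefore imitate a motion of size $\sigma^s\sqrt{n\sigma^d}$, which is the fourth term. At $\sigma_c$, it can imitate the irregularities entirely and hide a motion of constant size.

**Recovery of the Pairing.** We finally ask whether ignorance of $f$ makes $\pi$ harder to find. Here probabilities are over both design and noise, and convergence is uniform over $f\in\mathcal F$ and $\pi$.

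**Theorem 4.** *(a) An estimator with $\mathbb P(\hat\pi\ne\pi)\to0$ exists if and only if $\sigma=o(n^{-2/d})$.*

*(b) An estimator whose expected fraction of errors tends to zero exists if and only if $\sigma=o(n^{-1/d})$.*

*Both are attained in polynomial time. Both conditions remain necessary when $f$ is known to be the identity.*

A Lipschitz condition alone cannot identify the pairing. If the closest two design points are at distance $\delta$, all others are at least $\sqrt3\delta/2$ from their midpoint. Rotate the ball of radius $\delta/2$ by a half-turn, and undo the rotation across the surrounding annulus. This exchanges the two points, fixes the others, and has an absolute bi-Lipschitz constant.

## 5 Example

Table 1 evaluates the theorems for $d=s=2$ and $\sigma=n^{-a}$.

*Table 1: Minimax rates, up to logarithms.*

| Noise exponent | Known pairs | Shuffled pairs |
|---|---|---|
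| $a\ge1$ | $n^{-1}$ | $n^{-1}$ |
| $1/2\le a\le1$ | $n^{-(2a+1)/3}$ | $n^{-(2a+1)/3}$ |
| $3/10\le a\le1/2$ | $n^{-(2a+1)/3}$ | $n^{-4a/3}$ |
| $1/4<a\le3/10$ | $n^{-(2a+1)/3}$ | $n^{1/2-3a}$ |
| $0<a<1/4$ | $n^{-(2a+1)/3}$ | constant |

As $a$ decreases through $1/4$, the risk jumps from about $n^{-1/4}$ to a constant. At a fixed noise level, the fourth term of (5) grows with $n$, so a larger sample can be less informative. This is possible because a shuffled sample cannot be subsampled in pairs.

## 6 Conclusion

We determined the minimax rate of smooth shuffled regression up to logarithms, and the thresholds for recovering the pairing. MR-Match attains both in polynomial time. We did not determine the logarithmic factors or the risk inside the critical window. Our last two lower bounds use maps chosen for the given design, as the fixed-design risk allows. The rate in those regimes may differ if $f$ must be chosen before the design is drawn. Nonuniform designs and curved manifolds also remain to be studied.

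# Supplementary Material for MR-Match

Besides the usual concentration inequalities for sums, we use the following facts.

**(F1) Markov's polynomial inequality.** On a cube of side $t$, a polynomial $P$ of degree at most $m$ satisfies $\|\partial_jP\|_\infty\le2m^2t^{-1}\|P\|_\infty$.

**(F2) Trigonometric estimates.** A trigonometric polynomial $P$ of degree $K$ in each variable satisfies $\|\partial_jP\|_p\le2\pi K\|P\|_p$ for $1\le p\le\infty$. The corresponding Dirichlet kernel has $L^1$ norm at most $C\log^dK$. Each Riesz transform on $\mathbb T^d$ has $L^p$ norm at most $C/(p-1)$ for $1<p\le2$.

**(F3) Degenerate U-statistics** (a consequence of [22]; see also [23, Theorem 3.4.8]). Suppose a bounded kernel $H$ has mean zero in each variable. Let $S$ bound the $L^2$ norms of all sections $H(x,\cdot)$ and $H(\cdot,x)$. For $t\ge1$, with probability at least $1-Ce^{-t}$,

$$\Big|\sum_{i\ne j}H(x_i,x_j)\Big|\le Ct^2\big(\|H\|_\infty+\sqrt n\,S+n\|H\|_2\big).$$

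## A Proof of Theorem 1

**Theorem 1 (restated).** *If $\sigma\le\ell^{-C}\sigma_c$, then w.o.p. the worst-case sup-norm risk of MR-Match is at most $\ell^Cr(\sigma)$.*

For a bounded measurable kernel $H$, with $\|H\|_\infty$ denoting its pointwise supremum, define

$$Z(H)=\iint H\,d\nu\,d\nu-n\int H(x,x)\,dx.$$

**Lemma 1.** *Let $B$ be a cube with $n|B|\ge1$. Suppose $H(x,x')=0$ for $x'\notin B$, and each $H(\cdot,x')$ vanishes outside a set of volume $CM/n$, where $1\le M\le n$. Then w.o.p.*

$$|Z(H)|\le C\ell^4\|H\|_\infty\sqrt{Mn|B|}.$$

*Proof.* Normalize $\|H\|_\infty=1$, and let $H^\circ$ be $H$ centered in both variables. Then $\iint H\,d\nu\,d\nu=\sum_{i,j}H^\circ(x_i,x_j)$.

We have $\|H\|_2^2\le C|B|M/n$, and every section has squared norm at most $C(|B|+M/n)$. The same bounds hold for $H^\circ$. Fact (F3) with $t=\ell^2$ bounds the off-diagonal sum as required.

The variables $H^\circ(x_i,x_i)$ are bounded by $4$, have second moment at most $C|B|$, and have mean $\int H(x,x)\,dx-\iint H$. Bernstein's inequality and $n|\iint H|\le n\|H\|_2$ finish the proof. ∎

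*Proof of the theorem.* The score does not depend on $\pi$, so take $\pi=\mathrm{id}$.

**Step 1: Scales.** Assume $\sigma\le\ell^{-2A}\sigma_c$, so that $b\le2\ell^{-A}\sigma_c$. If $N=n$, then

$$h^s/b\le(n^{-s/d}/b)^{d/(2s+d)}\le\ell^{-6},\qquad \sqrt MN^{-s/d}/b\le\ell^{-A}.$$

If $N=b^{-d}$, then

$$h^s/b\le b^{d(s-1)/(2s+d)},\qquad \sqrt MN^{-s/d}/b=(b/\sigma_c)^{s-1+d/2}.$$

In both cases,

$$\varepsilon/b\le C\ell^{-6},\qquad (Nh^d)^{-1/2}\asymp h^s/b,\qquad \sqrt{Mnh^d}\le Cnh^d\varepsilon/b. \tag{6}$$

In particular, $b\le N^{-1/d}\le h\le n^{-c}$. Also $\varepsilon\le r(b)\le\ell^Cr(\sigma)$, because $r(n^{-s/d})\le4n^{-s/d}$ and $r(t\sigma)\le t^{s+d}r(\sigma)$ for $t\ge1$.

Condition on $\max_i\|\xi_i\|\le\ell$, which holds w.o.p. The noise vectors remain independent and symmetric. Under this conditional law, put $\bar\kappa(z)=\mathbb E\kappa(z+\sigma\xi_1/b)$, and define $\bar\kappa_0$ likewise. Both are supported in the unit ball. The function $\bar\kappa$ is even and tends to $\kappa$ in $C^2$, so it also satisfies the two-sided bound in (3).

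**Step 2: Design events independent of $f$.** Fix $Q$ and $\psi,\psi'\in\Psi_Q$. Set $\Delta=\min\{1,\sup_Q|\psi-\psi'|/b\}$. For $\beta\in\{\kappa,\bar\kappa,\bar\kappa_0,\partial_1\bar\kappa,\dots,\partial_d\bar\kappa\}$, define

$$g_\beta(x,y)=1_Q(x)\Big[\beta\Big(\frac{y-\psi(x)}b\Big)-\beta\Big(\frac{y-\psi'(x)}b\Big)\Big],\qquad U_\beta(y)=\int g_\beta(x,y)\,\nu(dx).$$

Abbreviate $g=g_{\bar\kappa}$ and $U=U_{\bar\kappa}$. We have $|g_\beta|\le C\Delta$ and $\|\nabla_yg_\beta\|\le C\Delta/b$.

Since $h\to0$, the candidates are uniformly bi-Lipschitz on $Q$. Thus each $g_\beta(\cdot,y)$ vanishes outside a set of volume $Cb^d\le CM/n$. Moreover, $g_\beta(\cdot,y)=0$ unless $y$ lies in a set $S$ formed by two balls of radius $Ch$.

W.o.p., the following hold for all $Q,\psi,\psi'$ simultaneously.

1. Every dyadic cube $B$ with $n|B|\ge1$ contains at most $\ell^2n|B|$ design points.
2. $\|U_\beta\|_\infty\le C\ell^2\Delta\sqrt M$. In particular, $\|\nabla U\|_\infty\le C\ell^2\Delta\sqrt M/b$.
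3. The bound of Lemma 1 holds for all kernels
$$g(x,P(x'))1_B(x')\quad\text{and}\quad[g(x,P(x'))-g(x,P'(x'))]1_B(x').$$
Here $B$ is dyadic with side in $[N^{-1/d},h]$, $P\in\Psi_B$, and $P'$ is a candidate for the parent of $B$.

The first statement is a Chernoff bound. The second follows from Bernstein's inequality on a polynomially fine grid, using the deterministic bound $\|\nabla U_\beta\|\le Cn\Delta/b$ between grid points. The third is a union bound over polynomially many kernels.

Fix such a design, and then any $f\in\mathcal F$. Put $E=\ell^4\Delta nh^d\varepsilon/b$. We claim that, w.o.p. over the noise, for all $Q,\psi,\psi'$,

$$T_Q(\psi)-T_Q(\psi')=n\int g(x,f(x))\,dx+O(E). \tag{7}$$

Let $\Omega$ be the union of the dyadic cubes of side $h$ whose images under $f$ come within distance $h$ of $S$. By Assumption 1(b), there are $O(1)$ of them.

**Step 3: Noise.** The left side of (7) is $\sum_jU_\kappa(y_j)$, whose mean is $\sum_jU(f(x_j))$. Only indices with $x_j\in\Omega$ contribute, and there are at most $C\ell^2nh^d$ of these. By Hoeffding's inequality and (6), the deviation is w.o.p. at most $C\ell^4\Delta\sqrt{Mnh^d}\le CE$.

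With $H_f(x,x')=g(x,f(x'))$, the mean decomposes exactly as

$$\sum_jU(f(x_j))=n\int g(x,f(x))\,dx+n\int U(f(x))\,dx+Z(H_f). \tag{8}$$

**Step 4: The Jacobian term.** The image of the uniform law under $f$ has density $\rho=|\det Df^{-1}|$, with $\|\rho\|_{C^{s-1}}\le C$. Convolution at scale $b$ with a smooth kernel of sufficiently high order gives $\rho=\rho_1+\rho_2$, where

$$\|\partial_1^{4q}\rho_1\|_\infty\le Cb^{s-1-4q},\qquad\|\rho_2\|_\infty\le Cb^{s-1}.$$

Since $U=b^{4q}\partial_1^{4q}U_{\bar\kappa_0}$, integration by parts against $\rho_1$ yields

$$n\Big|\int U\rho\Big|\le C\ell^2\Delta\sqrt M\,nh^db^{s-1}\le CE.$$

The last inequality uses $b\le N^{-1/d}$.

**Step 5: The quadratic term.** For a dyadic cube $B$ of side $t\ge n^{-1/d}$, let $f_B\in\Psi_B$ be the Taylor polynomial of $f$ with rounded coefficients. Then $\sup_B|f-f_B|\le Ct^s$.

Let $f_m$ equal $f_B$ on each cube of side $h_m=2^{-m}h$. Stop at the level $m_*$ with $h_{m_*}\in[N^{-1/d},2N^{-1/d})$. All the kernels $H_{f_m}$ and $H_f$ vanish for $x'\notin\Omega$.

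Event 3 and (6) give $|Z(H_{f_0})|\le CE$. At a level $m\ge1$, the kernel $H_{f_m}-H_{f_{m-1}}$ is bounded by $C\Delta h_m^s/b$. Each cube at this level has $n|B|\ge M$, so event 3 bounds its contribution by $C\ell^4\Delta(h_m^s/b)\,n|B|$. Summing over the cubes in $\Omega$ and over $m$ gives at most $CE$.

Finally, events 1 and 2 and the bound on $\nabla_yg$ give

$$|Z(H_f-H_{f_{m_*}})|\le C\ell^4\Delta\sqrt M\,nh^d\,h_{m_*}^s/b\le CE.$$

Together with (8), this proves (7).

**Step 6: Conclusion.** Take $\psi'=f_Q$ and $\psi=\hat\psi_Q$. If $|\psi-\psi'|\le1/4$ somewhere on $Q$, then throughout $Q$ it is the norm of a polynomial map. By (F1), it is at least half its maximum on a constant fraction of $Q$. Otherwise it exceeds $b$ everywhere on $Q$. In either case,

$$\int_Q\min\{1,|\psi-\psi'|^2/b^2\}\,dx\ge ch^d\Delta^2.$$

Using (3) for $\bar\kappa$ and $|f-f_Q|\le Ch^s$, we obtain

$$\int g(x,f(x))\,dx\le h^d\big(-c\Delta^2+C\varepsilon^2/b^2\big).$$

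The left side of (7) is at least $-1$, and $1\le M\le Cnh^d\varepsilon^2/b^2$ by (6). Therefore

$$\Delta^2\le C\varepsilon^2/b^2+C\ell^4\Delta\varepsilon/b.$$

It follows that $\Delta\le C\ell^4\varepsilon/b<1$. Applying (F1) once more, we have w.o.p., on every $Q$,

$$|\hat\psi_Q-f|\le C\ell^4\varepsilon,\qquad\|D\hat\psi_Q-Df\|\le C\ell^4\varepsilon/h. \tag{9}$$

The loss is bounded and $\varepsilon\le\ell^Cr(\sigma)$, so the theorem follows. ∎

## B Proof of Theorem 2

**Theorem 2 (restated).** *At a $(1/K)$-dense configuration, the vectors $\nabla_{a_i}u(a)$ agree up to a negligible error with the values of a single field in $V_K$.*

*Proof.* Regard $u$ as a periodic function on $\mathbb R^{nd}$. Differentiating the Gaussian density $m$ times along a unit vector produces $\sigma^{-m}$ times a Hermite polynomial of $L^2$ norm $\sqrt{m!}$. A symmetric multilinear form on Euclidean space attains its norm on the diagonal. Hence

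$$\|D^mu\|\le\sigma^{-m}\sqrt{m!}. \tag{10}$$

Set $\zeta=1/\lceil k^{d+1}/\sigma\rceil$ and $\epsilon_0=\sigma^{-1}\sqrt{(k+1)/k!}$. Then $K\zeta\ge k^4/2$. Since $\sigma^{-1}\le n$, the number $\epsilon_0$ is negligible.

**Step 1: Small groups.** Let $B$ be a cube of side at most $6\zeta$, centered at $z$. Let $I$ index at most $Ck^{2d}$ points of the configuration in $B$. Freeze the other points, and let $u_k$ be the Taylor polynomial of degree $k$ in $(a_i)_{i\in I}$ at $(z,\dots,z)$.

The distance from $(a_i)_{i\in I}$ to this center is at most $Ck^d\zeta\le\sigma$. By (10) and Taylor's theorem, $\|\nabla_{a_i}u-\nabla_{a_i}u_k\|\le\epsilon_0$ at $a$, for every $i\in I$.

The polynomial $u_k$ is symmetric in the points of $I$. It is therefore a linear combination of sums $\sum a_{i_1}^{\alpha_1}\cdots a_{i_m}^{\alpha_m}$ over distinct indices, each of total degree at most $k$. By inclusion–exclusion, each such sum is a polynomial in the power sums

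$$p_\alpha=\sum_{i\in I}a_i^\alpha,\qquad1\le|\alpha|\le k.$$

Write $u_k=F((p_\alpha)_\alpha)$, and put $P_I(x)=\sum_\alpha(\partial F/\partial p_\alpha)\,x^\alpha$, with the coefficients evaluated at $a$. The chain rule gives $\nabla_{a_i}u_k=\nabla P_I(a_i)$. Thus

$$\|\nabla_{a_i}u(a)-\nabla P_I(a_i)\|\le\epsilon_0\qquad(i\in I). \tag{11}$$

**Step 2: All points of a cube.** Suppose $B$ has side between $2\zeta$ and $6\zeta$. Divide each side into $C_0k^2$ equal parts, for a large integer constant $C_0$. By density, every subcube contains a point of $a$ in its interior. Choose one from each, and call the index set $I_B$. By (F1), every polynomial map $P$ of degree at most $k$ satisfies

$$\sup_B\|P\|\le2\max_{i\in I_B}\|P(a_i)\|. \tag{12}$$

Put $P_B=P_{I_B}$. For any $a_i\in B$, (11) and (12) show that $\nabla P_{I_B\cup\{i\}}$ and $\nabla P_B$ differ by at most $4\epsilon_0$ on $B$. Consequently,

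$$\|\nabla_{a_i}u(a)-\nabla P_B(a_i)\|\le5\epsilon_0\quad(a_i\in B),\qquad\sup_B\|\nabla P_B\|\le C/\sigma. \tag{13}$$

**Step 3: Gluing.** For each point $z$ of the grid of spacing $\zeta$, let $B_z$ and $B_z'$ be the cubes centered at $z$ with sides $6\zeta$ and $2\zeta$. Convolve the indicator of the centered cube of side $\zeta$ with $k+2$ uniform densities on centered cubes of side $\zeta/(k+2)$. This gives a $C^k$ partition of unity $\chi_z$, with $\chi_z$ supported in $B_z'$ and $|\partial_j^m\chi_z|\le(Ck/\zeta)^m$ for $m\le k$. Define

$$\widetilde G=\sum_z\chi_z\nabla P_{B_z}.$$

By (13), $\|\widetilde G(a_i)-\nabla_{a_i}u(a)\|\le5\epsilon_0$ for all $i$.

If $B_z'$ meets $B_{z'}'$, then $B_z'\subset B_z\cap B_{z'}$. By (12) and (13), the gradients $\nabla P_{B_z}$ and $\nabla P_{B_{z'}}$ then differ by at most $20\epsilon_0$ on $B_z'$. Since $\sum_z\nabla\chi_z=0$, the curl of $\widetilde G$ is bounded by $Ck\epsilon_0/\zeta$, which is negligible.

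Leibniz's rule and (F1) give $\|\partial_j^k\widetilde G\|_\infty\le C\sigma^{-1}(Ck^2/\zeta)^k$. The norms of the Fourier coefficients with $\|\omega\|_\infty>K$ therefore sum to at most

$$C\sigma^{-1}K^d\big(Ck^2/(K\zeta)\big)^k,$$

which is negligible. Delete these coefficients. From each remaining coefficient with $\omega\ne0$, delete its component orthogonal to $\omega$. Each such component is bounded by a constant times the curl, and there are at most $Cn$ of them. The resulting field $G$ lies in $V_K$ and differs negligibly from $\widetilde G$. ∎

## C Proof of Theorem 3

**Theorem 3 (restated).** *With probability tending to one, $R_1\ge\ell^{-C}r(\sigma)$ if $\sigma\le\sigma_c$, and $R_1\ge c$ if $\sigma\ge\ell^C\sigma_c$.*

Give $\pi$ the uniform prior, and let $\mathsf P_f$ be the resulting law of the responses given the design. These laws are exchangeable, so their total variation distance is a supremum over symmetric tests $\Phi$. For a $C^1$ path $a(t)$ from $(f(x_i))_i$ to $(f'(x_i))_i$, we obtain

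$$\mathrm{TV}(\mathsf P_f,\mathsf P_{f'})\le\sup_\Phi\int\Big|\sum_i\dot a_i(t)\cdot\nabla_{a_i}u(a(t))\Big|\,dt. \tag{14}$$

Let $\mu_a$ be the empirical measure of $a$, and let $\Pi$ be the projection onto frequencies $\|\omega\|_\infty\le2K$. Put $\gamma=\ell^3\sqrt{K^d/n}$. In the next two lemmas we assume $0<\sigma\le1$ and

$$\gamma\le\ell^{-d-4}. \tag{15}$$

Call $a$ *regular* if it is $(1/2K)$-dense and $\|\Pi\mu_a-1\|_\infty\le\gamma$. Independent uniform points are regular w.o.p., even with both bounds halved. Density follows from a union bound over small cubes. The second bound follows from Bernstein's inequality on a fine grid, because the Dirichlet kernel has supremum and squared $L^2$ norm $O(K^d)$.

For regular $a$ and a trigonometric polynomial $P$ of degree at most $K$,

$$\int|P|^2d\mu_a\ge\tfrac12\|P\|_2^2,\qquad\int|P|\,d\mu_a\le C\|P\|_1. \tag{16}$$

The first inequality holds because $|P|^2$ has degree at most $2K$. For the second, let $F_m$ be the Fejér kernel with coefficients $(1-|j|/m)_+$. The product over coordinates of $2F_{2K}-F_K$ reproduces $P$ by convolution. Its absolute value is bounded by the product $W$ of $2F_{2K}+F_K$, and $W*\mu_a=W*\Pi\mu_a\le3^d(1+\gamma)$.

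**Lemma 2.** *Let $v$ be a smooth divergence-free field with mean zero and $\|v\|_\infty\le1$. Let $f$ preserve volume, and let $f'$ be $f$ followed by the time-one flow of $v$. If neither $f$ nor $v$ depends on the design, then*

$$\mathbb E\,\mathrm{TV}(\mathsf P_f,\mathsf P_{f'})\le CK^{d/2}\|v\|_2/\sigma+1/n.$$

*Proof.* Use the path $\dot a_i=v(a_i)$. At each fixed time, the $a_i$ are independent and uniform. If they are regular, take $G$ from Theorem 2. By (10) and (16), $\|G\|_2\le C/(\sigma\sqrt n)$.

Let $(e_m)$ be the real Fourier orthonormal basis of $V_K$. It has $O(K^d)$ elements, each bounded by $\sqrt2$. Uniformly in $\Phi$,

$$\Big|\sum_iv(a_i)\cdot G(a_i)\Big|\le\frac C{\sigma\sqrt n}\Big[\sum_m\Big(\sum_iv(a_i)\cdot e_m(a_i)\Big)^2\Big]^{1/2}.$$

The field $v$ is orthogonal to $V_K$, so the expression in brackets has expectation at most $CnK^d\|v\|_2^2$. On the negligible event that $a$ is not regular, the integrand of (14) is at most $\sqrt n/\sigma$. Integrating over time proves the lemma. ∎

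**Lemma 3.** *There is $c_1>0$ with the following property. If $n^{-s}\le\delta\le c_1$ and $K^s\gamma\min\{\delta,1/K\}\le c_1$, then w.o.p. there is $f_1\in\mathcal F$ with*

$$\|f_1-\mathrm{id}\|_1\ge\delta/2,\qquad\mathrm{TV}(\mathsf P_{f_1},\mathsf P_{\mathrm{id}})\le1/n.$$

*Proof.* We shear the design, and then correct it so that its centroid and low Fourier coefficients stay fixed.

Lift the design to $\mathbb R^d$. Let $\phi_t$ be the volume-preserving shear that adds $t\sin(2\pi x^{(2)})$ to the first coordinate, where $x^{(2)}$ is the second coordinate. Put $z_i(t)=\phi_t(x_i)$. By a fine grid in $t$, w.o.p. $z(t)$ is regular for all $t\in[0,\delta]$.

Each $G\in V_K$ is the gradient of a function $\varphi_G$ on $\mathbb R^d$ that is linear plus periodic. Define $\Gamma_t:V_K\to V_K$ by

$$\langle\Gamma_t(w),G\rangle_{L^2}=\frac1n\sum_i\big[\varphi_G\big(z_i(t)+w(z_i(t))\big)-\varphi_G(x_i)\big]\qquad(G\in V_K). \tag{17}$$

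We will solve $\Gamma_t(w)=0$.

**Step 1: Reproducing fields.** For $y\in\mathbb T^d$ and a unit vector $e$, put

$$G_{y,e}(x)=e+\sum_{0<\|\omega\|_\infty\le K}\frac{\omega(\omega\cdot e)}{\|\omega\|^2}\cos\big(2\pi\omega\cdot(x-y)\big).$$

Then $\langle w,G_{y,e}\rangle=e\cdot w(y)$ for $w\in V_K$. This field has supremum and squared $L^2$ norm at most $CK^d$. Since $d\ge2$, the periodic part of its potential has supremum at most $CK^{d-1}$ and squared $L^2$ norm at most $C\ell K^{d-2}$.

Moreover, $G_{y,e}-e$ is obtained from the Dirichlet kernel by two Riesz transforms. For $p=1+1/\ell$, interpolation and $K^d\le n$ bound the $L^p$ norm of that kernel by $C\ell^d$. Thus (F2) gives

$$\|G_{y,e}\|_1\le C\ell^{d+2}. \tag{18}$$

**Step 2: The value at zero.** Take $w=0$ and $G=G_{y,e}$ in (17). The summands are independent. They have mean zero, because the shear preserves volume and has mean displacement zero.

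Writing each summand as a line integral bounds its supremum by $C\delta K^d$ and its $L^2$ norm by $C\delta K^{d/2}$. Using the potential instead gives the bounds $CK^{d-1}$ and $C\sqrt\ell K^{d/2-1}$. Bernstein's inequality and a fine grid in $(t,y,e)$ show that w.o.p.

$$\sup_{0\le t\le\delta}\|\Gamma_t(0)\|_\infty\le\gamma\min\{\delta,1/K\}. \tag{19}$$

**Step 3: Contraction.** Suppose $\|w\|_\infty\le3\gamma/K$. For $w'\in V_K$,

$$e\cdot[D\Gamma_t(w)w'](y)=\frac1n\sum_iG_{y,e}\big(z_i+w(z_i)\big)\cdot w'(z_i).$$

At $w=0$, regularity shows that this differs from $e\cdot w'(y)$ by at most $\gamma\|G_{y,e}\|_1\|w'\|_\infty$. For general $w$, expand $G_{y,e}$ in its Taylor series at each $z_i$. By (16) and (F2), the additional error is at most

$$C\big(\exp(2\pi dK\|w\|_\infty)-1\big)\|G_{y,e}\|_1\|w'\|_\infty.$$

By (15) and (18), $D\Gamma_t(w)$ is within $C\gamma\ell^{d+2}\le1/2$ of the identity, as an operator in the supremum norm.

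Hence $w\mapsto w-\Gamma_t(w)$ is a contraction, and by (19) it maps this ball into itself. Its fixed point $w_t$ satisfies

$$\Gamma_t(w_t)=0,\qquad w_0=0,\qquad\|w_t\|_\infty\le2\gamma\min\{\delta,1/K\}.$$

By the implicit function theorem, $w_t$ is $C^1$ in $t$, with $\|\dot w_t\|_\infty\le2\|(\partial_t\Gamma_t)(w_t)\|_\infty\le CK^d$.

**Step 4: The alternative map.** The path $a_i(t)=z_i(t)+w_t(z_i(t))$ is $(1/K)$-dense and satisfies $\|\dot a_i\|\le Cn$. Differentiating $\Gamma_t(w_t)=0$ gives

$$\sum_i\dot a_i(t)\cdot G(a_i(t))=0\qquad\text{for every }G\in V_K.$$

Put $f_1=(\mathrm{id}+w_\delta)\circ\phi_\delta$. By Theorem 2 and (14), $\mathrm{TV}(\mathsf P_{f_1},\mathsf P_{\mathrm{id}})$ is negligible. By (F2),

$$\|f_1-\mathrm{id}\|_{C^s}\le C\delta+CK^s\|w_\delta\|_\infty\le Cc_1,$$

so $f_1\in\mathcal F$ for small $c_1$. Finally, $\|f_1-\mathrm{id}\|_1\ge(2/\pi-2\gamma)\delta\ge\delta/2$. ∎

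*Proof of the theorem.* **The first three terms.** Fix a nonzero smooth field $v_0=(\partial_2\Theta,-\partial_1\Theta,0,\dots,0)$, with $\Theta$ compactly supported in the open unit cube. Divide the torus into cubes of side $t$, with corners $z_j$, and put

$$v_j(x)=c_2t^sv_0\big((x-z_j)/t\big).$$

For a binary vector $\theta$, let $f_\theta$ be the time-one flow of $\sum_j\theta_jv_j$. On an active cube, this is a rescaling of the flow of $v_0$ for time $c_2t^{s-1}$. For small $c_2$, every $f_\theta$ lies in $\mathcal F$ and preserves volume. Flipping a bit changes the map by at least $ct^{s+d}$ in $L^1$ on the corresponding cube.

Assouad's lemma gives $R_1\ge ct^s(1-\overline{\mathrm{TV}})$, where $\overline{\mathrm{TV}}$ is the average total variation distance over pairs differing in one bit. We have three bounds:

$$\mathbb E\overline{\mathrm{TV}}\le nt^d,\qquad \mathbb E\overline{\mathrm{TV}}\le\frac{C\sqrt{nt^{2s+d}}}\sigma,\qquad \mathbb E\overline{\mathrm{TV}}\le\ell^C\sqrt{\frac{t^{2s+d}}{\sigma^{d+2}}}+\frac1n.$$

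The first holds because a cube with no design points has no effect. The second follows by revealing $\pi$ and comparing Gaussian means. The third is Lemma 2 when (15) holds. When (15) fails, $n\le\ell^C\sigma^{-d}$, and the third follows from the second. For $\sigma=0$, only the first is needed.

Choose $1/t$ to be an integer with

$$t\asymp\ell^{-C'}\max\big\{n^{-1/d},\ (\sigma^2/n)^{1/(2s+d)},\ \sigma^{(d+2)/(2s+d)}\big\},$$

where $C'$ is large. Then $\mathbb E\overline{\mathrm{TV}}\to0$, so $R_1\ge ct^s$ with probability tending to one.

**The fourth term.** If $\sigma=0$ or (15) fails, then $\sqrt n\sigma^{s+d/2}\le\ell^Cn^{-s/d}$, which is already covered. Otherwise, apply Lemma 3 with $\delta=c_1\min\{1,(K^s\gamma)^{-1}\}$, noting that $\delta\ge c_1n^{-s/d}\ge n^{-s}$. For $\sigma\le\sigma_c$, Le Cam's two-point bound gives

$$R_1\ge c\delta\ge\ell^{-C}\sqrt n\,\sigma^{s+d/2}.$$

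This completes (a).

**Above the transition.** The risk is nondecreasing in $\sigma$, because an estimator can add noise. It suffices to take $\sigma=\ell^{C'}\sigma_c$ for a large constant $C'$. Condition (15) holds because $s>1$. Moreover,

$$K^{s-1}\gamma=\ell^3(K\sigma_c)^{s-1+d/2}\longrightarrow0.$$

Lemma 3 therefore applies with $\delta=c_1$, and the two-point bound proves (b). ∎

## D Proof of Theorem 4

**Theorem 4 (restated).** *Exact recovery is possible if and only if $\sigma=o(n^{-2/d})$. Almost exact recovery is possible if and only if $\sigma=o(n^{-1/d})$.*

*Proof.* For the upper bounds, assume $\sigma\le n^{-1/d}$ and relabel so that $\pi=\mathrm{id}$. Then (9) holds w.o.p. Since $s>1$,

$$\ell^5\varepsilon\le\ell^Cr(n^{-1/d})\le n^{-(1+c)/d}.$$

Also $M\le\ell^C$, so $\varepsilon\le\ell^Ch^s$ and the derivative error in (9) tends to zero.

**Almost exact recovery.** Assign $x_i$ to the response nearest to $\hat f(x_i)$. On (9), an error requires some $j\ne i$ with

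$$|y_j-f(x_i)|\le2\ell^5\varepsilon+\sigma\|\xi_i\|.$$

The response $y_j$ is independent of $(x_i,\xi_i)$ and has density at most $C$. This event therefore has probability at most $Cn(\ell^5\varepsilon+\sigma)^d$, which tends to zero if $\sigma=o(n^{-1/d})$. To obtain a permutation, keep one claimant for each response and assign the rest arbitrarily. This at most doubles the number of errors.

**Exact recovery.** Let $\sigma=o(n^{-2/d})$, and use the procedure of Section 3.3. Now $r_0\le n^{-(1+c)/d}$. W.o.p. every true pair is joined, so each component is a union of true pairs.

Two inputs joined to the same response are within distance $Cr_0$. The probability that some $m$ inputs are connected at that scale is at most $C_mn(nr_0^d)^{m-1}$. This tends to zero for a sufficiently large constant $m$. We may thus assume that all components have bounded size, and lift each to $\mathbb R^d$.

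On a component, put $p_i=\psi(x_i)$ and $e_i=y_i-p_i$. By (9) and the Hölder continuity of $Df$,

$$\|p_i-p_j\|\ge c|x_i-x_j|,\qquad\|e_i-e_j\|\le o(1)|x_i-x_j|+\sigma\|\xi_i-\xi_j\|. \tag{20}$$

A minimizer $\tau$ of (2) minimizes $\sum_i\|y_{\tau(i)}-p_i\|^2$. Suppose it has a nontrivial cycle $J$, and fix $j\in J$. Comparing $\tau$ with the identity on $J$, and using $\sum_{i\in J}(p_{\tau(i)}-p_i)=0$, gives

$$\sum_{i\in J}\|p_{\tau(i)}-p_i\|^2\le-2\sum_{i\in J}(p_{\tau(i)}-p_i)\cdot(e_{\tau(i)}-e_j).$$

Let $D_J$ be the diameter of $\{x_i:i\in J\}$. Since $|J|$ is bounded, Cauchy–Schwarz and (20) imply

$$D_J\le o(1)D_J+C\sigma\max_{i\in J}\|\xi_i\|.$$

Hence some $i\ne i'$ satisfy $|x_i-x_{i'}|\le C\sigma\|\xi_i\|$. This has probability at most $Cn^2\sigma^d=o(1)$.

**Necessity.** Take $f=\mathrm{id}$ and $\pi$ uniform. By monotonicity in the noise level, it suffices to consider $0<\sigma\le n^{-1/d}$. Divide the torus into $m=\lceil1/\sigma\rceil^d\ge n$ equal cubes, and let $W$ count the cubes containing exactly two design points. Then

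$$\mathbb EW\asymp n^2/m\asymp n^2\sigma^d,\qquad\mathbb EW^2\le\mathbb EW+Cn^4/m^2.$$

Thus $\mathbb P(W\ge1)\ge c\min\{1,n^2\sigma^d\}$.

For any such cube, reveal $\pi$ up to the exchange of its two points. The two remaining hypotheses are equally likely, and their Gaussian means differ by at most $\sqrt{2d}\,\sigma$. Every estimator therefore errs on this pair with probability at least $c$.

It follows that exact recovery fails with probability at least $c\min\{1,n^2\sigma^d\}$, and that the expected fraction of errors is at least $cn\sigma^d$. These bounds prove both converses. ∎
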